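# Exponentially Fast Online Learning of Irreducible Representations from Noiseless Frames under Persistent Excitation

Claude

*Autonomous unpublished manuscript*

## Abstract

A sensory system must infer the structure of motion without being told which transformations occurred. For commuting rotations, earlier work proposed cross-power iteration and proved that its averaged differential equation converges when the inputs are white and the mean sines of the rotation angles are positive and distinct. We obtain stronger guarantees in the same noiseless model by learning conserved quadratic forms. Our online algorithm uses $O(d^2)$ memory and operations per pair of $d$-pixel frames. Under an excitation condition, it converges from a random start to an irreducible decomposition, almost surely and exponentially fast. The condition holds for independent, identically distributed pairs whose first frame has a density given the transformation. Whitening, distinct mean velocities and commutativity are not needed. For commuting rotations of irreducible, pairwise inequivalent planes and independent standard Gaussian inputs, a second rule improves the exponent by a factor of order $d$. Finally, for even $d\ge4$ and generic noiseless data, exactly $d+1$ pairs are needed to single out a maximal toroidal group.

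## 1 Introduction

An animal sees the same object in many poses, and consecutive views usually differ by a simple transformation. To measure such motion, a circuit must first find the components of the image that transform independently of one another. We ask when these components can be learned from a stream of frames, and how quickly.

Rao and Ruderman [18] approached transformation learning through Lie group generators. Cohen and Welling [6] modeled commuting transformations as a toroidal group, which rotates each of several orthogonal planes by its own angle. The authors of [2] derived two online networks for finding these planes. One performs SVD of the average bivector of consecutive frames, and the other performs PCA of their difference. Their main convergence result concerns the first network, cross-power iteration with deflation. It treats the averaged differential equation, assumes white inputs and distinct nonzero mean velocities, and gives no bound on the number of frames.

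Finite-sample guarantees are known for the underlying spectral problem, through the work of Allen-Zhu and Li [1], Chou and Wang [5], Huang et al. [10] and, recently, Pham et al. [17]. Their squared errors after $t$ samples have order $1/t$ up to logarithms, and grow as the eigenvalue gap shrinks. Gap-free bounds [1; 8] do not separate tied eigenvalues. Tang [21] obtained local exponential convergence for low-rank data, whereas the data here have full rank. Moreover, for white inputs and uniformly distributed angles, the two average matrices used in [2] contain no information about the planes.

A different line of work learns features that change slowly. It includes the anti-Hebbian rule of Mitchison [16], the subspace energy objectives of Kayser et al. [12] and Lies et al. [14], and the group-theoretic analysis of Sprekeler and Wiskott [19]. We borrow this principle. We also borrow the method of decomposing known matrices by diagonalizing a random element of their commutant; see Maehara and Murota [15]. The related strategy of linearizing modulus constraints and then diagonalizing appears in van der Veen and Paulraj [22].

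Here, we combine these ideas to strengthen the convergence result of [2], keeping its noiseless model but changing the learning rule. Our main result, Theorem 2, concerns the stochastic iterates themselves and an arbitrary group of orthogonal transformations. Under an excitation condition, it gives global exponential convergence and an explicit sample bound. By contrast, for bounded inputs with a density, normalized cross-power iteration cannot beat $1/t$ under any deterministic learning rates (Proposition 1). For toroidal groups with separation $\lambda>0$ and standard Gaussian inputs, Theorem 3 reaches error $\varepsilon$ after $O(\lambda^{-1}[d^2\log(4d/\lambda)+d\log(1/\varepsilon)])$ pairs at any fixed confidence level. Theorem 1 shows that, for even $d\ge4$, generic data single out a maximal toroidal group after exactly $d+1$ pairs. We know of no earlier global exponential guarantee or exact threshold for this problem.

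## 2 Setup

We observe pairs of frames in $\mathbb R^d$, $d\ge2$, related by

$$y_t=A_tx_t,\qquad A_t\in\mathcal G. \tag{1}$$

Neither $A_t$ nor the group $\mathcal G\subseteq O(d)$ is known. A single video is the case $x_{t+1}=y_t$. We write $\langle S,T\rangle=\operatorname{Tr}(S^\top T)$ and $[S,T]=ST-TS$. All norms are Frobenius or Euclidean.

An *irreducible decomposition* is a family of orthogonal projectors $P_1,\dots,P_p$ that sum to $I$ and whose ranges are minimal nonzero $\mathcal G$-invariant real subspaces. We measure the error of estimates $\hat P_i$ by

$$V=\sum_i\|\hat P_i-P_i\|^2. \tag{2}$$

In the *toroidal case*, $d=2k$ and $A_t$ rotates each of $k$ fixed orthogonal planes, with projectors $P_1,\dots,P_k$, by an angle $\theta_{t,i}$. Allowing all angles gives a *maximal toroidal group*. Such groups correspond one-to-one to unordered decompositions of $\mathbb R^d$ into orthogonal planes. Once the planes are known, the angles can be read from the projected frames as in [2].

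We express the hypotheses of the convergence result of [2] as follows.

**(S)** We are in the toroidal case, the $(A_t,x_t)$ are i.i.d., $A_t$ is independent of $x_t$, and $\mathbb E\,x_tx_t^\top=I$. The mean velocities $g_i=2\,\mathbb E\sin\theta_{t,i}$ satisfy $g_1>\dots>g_k>0$.

## 3 Learning the decomposition from pairs of frames

The product of the difference and the sum of two frames splits as

$$(y_t-x_t)(y_t+x_t)^\top=B_t+H_t,\qquad B_t=y_tx_t^\top-x_ty_t^\top,\qquad H_t=y_ty_t^\top-x_tx_t^\top.$$

We examine the two parts in turn and then count the pairs needed offline. Proofs are in the appendices.

### 3.1 Learning from the bivector

Under (S), the matrix $B=\mathbb EB_t=\mathbb E(A_t-A_t^\top)$ satisfies $B^\top B=\sum_ig_i^2P_i$. Cross-power iteration, in its normalized form [2, Eq. (8)], seeks the first plane through

$$u_t=\frac{u_{t-1}+\eta_tB_tv_{t-1}}{\|u_{t-1}+\eta_tB_tv_{t-1}\|},\qquad v_t=\frac{v_{t-1}-\eta_tB_tu_{t-1}}{\|v_{t-1}-\eta_tB_tu_{t-1}\|}.$$

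These updates keep fluctuating at the solution, which limits their accuracy.

**Proposition 1.** *Assume (S), $d\ge4$, and that $x_t$ is bounded and has a density. Let $u_0,v_0$ be unit vectors, independent of the data and not almost surely both in the first plane. There is $c>0$ such that, for all deterministic rates $\eta_t\ge0$ and all $t$,*

$$\mathbb E\big(\|(I-P_1)u_t\|^2+\|(I-P_1)v_t\|^2\big)\ge\frac c{t+1}.$$

### 3.2 Learning from conserved quadratic forms

Let $\mathcal K$ be the space of symmetric matrices commuting with $\mathcal G$, and let $\mathcal K^\perp$ be its orthogonal complement among symmetric matrices. Each pair gives an exact constraint:

$$\langle S,H_t\rangle=x_t^\top(A_t^\top SA_t-S)x_t=0\qquad\text{for all }S\in\mathcal K. \tag{3}$$

Put $\hat H_t=H_t/\|H_t\|$, with $\hat H_t=0$ if $H_t=0$. We say that the stream has *excitation* $\mu>0$ if

$$\mathbb E\big[\langle S,\hat H_t\rangle^2\mid\text{earlier pairs}\big]\ge\mu\|S\|^2\qquad\text{for all }t\text{ and }S\in\mathcal K^\perp. \tag{4}$$

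This allows dependent and nonstationary streams. For identically distributed transformations, we call $\lambda>0$ a *separation* if

$$\mathbb E\|A_t^\top SA_t-S\|^2\ge\lambda\|S\|^2\qquad\text{for all }S\in\mathcal K^\perp. \tag{5}$$

**Lemma 1.**

*(a) Let the $(A_t,x_t)$ be i.i.d., let the support of $A_t$ generate $\mathcal G$, and let $x_t$ have a conditional density given $A_t$. Then (4) holds for some $\mu>0$.*

*(b) If, in addition, this conditional law is a centered Gaussian whose covariance has condition number at most $\kappa$, and (5) holds, then one can take $\mu=\lambda/(\kappa^2d(d+2))$.*

*(c) Condition (4) holds for a single video if $\mathcal G$ is maximal toroidal, the angle vectors are i.i.d. with a density, and $x_1$ is fixed with $P_ix_1\ne0$ for every $i$.*

*(d) If $A_t$ is Haar distributed on a compact $\mathcal G$, then (5) holds with $\lambda=2$. In the toroidal case, list the eigenvalues $e^{\pm\mathrm i\theta_{t,i}}$ as $z_1,\dots,z_d$. If*

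$$\lambda=\min_{l\ne m}\mathbb E|z_l-z_m|^2 \tag{6}$$

*is positive, then $\mathcal K=\operatorname{span}(P_1,\dots,P_k)$ and (5) holds. Under (S), this $\lambda$ is positive.*

Positivity of (6) says only that no plane splits into invariant lines and no two planes carry equivalent representations. The mean velocities may all be zero.

### 3.3 The number of pairs that determine a toroidal group

Call a group *consistent* with the data if, for every $t$, it contains a matrix taking $x_t$ to $y_t$.

**Theorem 1.** *Consider the toroidal case with $d\ge4$, and suppose that $(x_t,\theta_{t,1},\dots,\theta_{t,k})_{t\le n}$ has a joint density.*

*(a) If $n\ge d+1$, then almost surely the true maximal toroidal group is the only consistent one.*

*(b) If $n\le d$, then almost surely another maximal toroidal group is consistent.*

The planes have $d(k-1)$ degrees of freedom, and each pair imposes $k-1$ equations. This count alone proves neither part. For (a), we must exclude special decompositions for which the equations are dependent. For (b), we must produce a second real solution at $n=d$, which we do by a parity argument.

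## 4 Online algorithm based on a conserved quadratic form

### 4.1 Derivation of the updates

The network has $d$ neurons, an orthogonal feedforward matrix $W$ and a symmetric lateral matrix $M$. It represents the quadratic form $S=W^\top MW$.

For each pair, we make the smallest change to $M$ that enforces (3). This is a Kaczmarz step, whose analysis follows Strohmer and Vershynin [20]. We then remove the strongest lateral connection by a classical Jacobi rotation [7], which leaves $S$ unchanged.

**Algorithm 1: Conserved-form iteration**

Set $W=I$. Draw $M=S_0$, independently of the stream, from the density proportional to $e^{-\|S\|^2/2}$ on symmetric matrices. For $t=1,2,\dots$:

1. Compute $a=Wx_t$, $b=Wy_t$ and $G=bb^\top-aa^\top$.
2. If $G\ne0$, set $M\leftarrow M-(b^\top Mb-a^\top Ma)\,G/\|G\|^2$.
3. Choose $i\ne j$ maximizing $|M_{ij}|$, and a rotation $J$ of coordinates $i,j$ with $(JMJ^\top)_{ij}=0$.
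4. Set $W\leftarrow JW$ and $M\leftarrow JMJ^\top$.

The algorithm has no learning rate, and each pair costs $O(d^2)$ operations. Its $O(d^2)$ memory has the same order as that of cross-power iteration run for all planes.

### 4.2 Convergence: finding all irreducible subspaces

Neurons with nearly equal diagonal entries $M_{jj}$ form a cluster. Let $\hat P_i$ project onto the span of the rows of $W$ in cluster $i$, and let $V_t$ be the error (2) after $t$ pairs.

**Theorem 2.** *Let $\mathcal G$ be any subgroup of $O(d)$, suppose that the stream satisfies (1) and (4), and put $\rho=\min(\mu,d^{-2})$. Almost surely there is an irreducible decomposition $P_1,\dots,P_p$, determined by $\mathcal G$ and $S_0$, and an assignment of neurons to $p$ clusters at each time, with the following properties.*

*(a) Almost surely, $V_t=O(e^{-\rho t/2})$. For all large $t$, neurons $j,l$ share a cluster exactly when $|M_{jj}-M_{ll}|\le1/t$.*

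*(b) Let $\varepsilon,\delta\in(0,1)$. With probability at least $1-\delta$, we have $V_t\le\varepsilon^2$ for all*

$$t\ge\frac4\rho\log\frac{3600\,d^4}{\varepsilon\,\delta^3\rho^2}, \tag{7}$$

*and at these times neurons $j,l$ share a cluster exactly when $|M_{jj}-M_{ll}|\le\delta^2/(48d^3)$.*

The number and dimensions of the subspaces need not be known, and equivalent representations may occur repeatedly. In the toroidal case with (6) positive, the limit consists of the $k$ planes.

By Lemma 1, the theorem covers (S) whenever the input has a density. For discrete inputs, (S) need not imply (4). A different initialization retains convergence in that case too.

**Corollary 1.** *Assume only (S), and let $\bar B_n$ be the mean of the first $n$ bivectors. Start Algorithm 1 from $W=I$ and $M=\bar B_n^\top\bar B_n$, and run it on the next $n$ pairs. Sort the neurons by $M_{jj}$ and pair consecutive ones. As $n\to\infty$, the error $V$ tends to zero almost surely. If (4) also holds, it is almost surely $O(e^{-\rho n/2})$.*

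Taking $n=1,2,4,\dots$ makes this an online procedure with $O(d^2)$ memory.

## 5 Online algorithm based on the energies of individual planes

Algorithm 1 extracts one equation from each pair. Once the planes are approximately known, each can supply its own error signal. Define

$$e_i=\|\hat P_iy_t\|^2-\|\hat P_ix_t\|^2,\qquad R=\sum_ie_i\hat P_i,\qquad\Omega=[R,H_t].$$

We rotate all filters by $e^{\eta\Omega}$, so that

$$\hat P_i\leftarrow e^{\eta\Omega}\hat P_ie^{-\eta\Omega}. \tag{8}$$

This is a gradient step for $\sum_ie_i^2$, a slowness objective of the kind used in [12; 14]. The antisymmetric matrix $\Omega$ has rank at most four, so the step costs $O(d^2)$ operations.

**Theorem 3.** *Consider the toroidal case with i.i.d. $(A_t,x_t)$, where $x_t$ is standard Gaussian and independent of $A_t$. Suppose that $\lambda$ in (6) is positive. Let $\eta=1/(1280d)$ and $\varepsilon,\delta\in(0,1)$. Start (8) from any orthogonal decomposition into planes with $V_0\le\delta\lambda/128$. With probability at least $1-\delta$,*

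$$V_t\le\frac\lambda{128}\Big(1-\frac\lambda{1280\,d}\Big)^t\qquad\text{for all }t.$$

*Consequently, Algorithm 1 followed by (8), with a switching time depending only on $d,\lambda,\delta$, achieves $V\le\varepsilon^2$ with probability at least $1-2\delta$ after*

$$O\Big(\frac{d^2}\lambda\log\frac{4d}{\delta\lambda}+\frac d\lambda\log\frac1\varepsilon\Big)$$

*pairs. The implied constant is absolute.*

## 6 Examples

We evaluate the bounds analytically for i.i.d. pairs with standard Gaussian inputs independent of the transformations.

First, let the $k$ angles be independent and uniform. Then $B=0$ and the covariance of $y_t-x_t$ is $2I$, whatever the planes are. Nevertheless $\lambda=2$, so Theorem 3 recovers the planes from $O(d^2\log(d/\delta)+d\log(1/\varepsilon))$ pairs.

Next, let the angles be independent normal variables with arbitrary means and variances at least $\sigma^2$. Since $|\mathbb Ee^{\mathrm im\theta}|\le e^{-m^2\sigma^2/2}$, formula (6) gives $\lambda\ge2(1-e^{-\sigma^2})$ in every dimension. By contrast, some two of the numbers $\pm g_i$ always lie within $4/(d-1)$ of each other.

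Finally, let $A_t$ be Haar distributed on any compact group, such as the 3D rotations acting on band-limited spherical images. Lemma 1 gives $\rho=d^{-2}$, so Theorem 2 finds an irreducible decomposition from $O(d^2\log(d/(\varepsilon\delta)))$ pairs.

## 7 Conclusion

For noiseless streams with positive excitation, conserved quadratic forms allow irreducible representations to be learned online at an exponential rate. This replaces convergence of an averaged equation by a finite-sample guarantee, and removes the assumptions of whitening, distinct mean velocities and commutativity.

The improvement has costs. Algorithm 1 needs order $d^2$ weights even if only one plane is wanted. Its lateral update is a Hebbian product gated by a global scalar, but its rotations mix the weights of different neurons, so we do not claim a fully local circuit. We have not analyzed observation noise. We also leave open whether an efficient algorithm can approach the threshold of $d+1$ pairs.

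## A Proof of Proposition 1

Let $P^\perp=I-P_1$, choose $L$ with $\|B_t\|\le L$ almost surely, and set

$$s^2=\min_{\|v\|=1}\mathbb E\|P^\perp(B_t-B)v\|^2.$$

We first show that $s>0$. Otherwise, for some unit $v$ and almost every $A$, the homogeneous quadratic map

$$x\mapsto P^\perp\big[(x^\top v)Ax-(x^\top A^\top v)x\big]$$

is constant on a set of positive Lebesgue measure, and hence identically zero. Since $d\ge4$, we have $P^\perp x\ne0$ on a dense subset of $v^\perp$. Thus $x^\top A^\top v=0$ on $v^\perp$, so $A^\top v=Av=\pm v$. This gives $Bv=0$, contrary to (S).

Let $\epsilon_t$ be the expected error in the proposition, and put $h=\eta_t/(1+\eta_tL)$. The denominators in the iteration are at most $1+\eta_tL$. Split each projected numerator into its conditional mean and its fluctuation. The fluctuations alone give $\epsilon_t\ge2h^2s^2$. Keeping the means and using $P^\perp B=BP^\perp$ gives

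$$\epsilon_t\ge\frac{(1-2\eta_tL)\epsilon_{t-1}+2\eta_t^2s^2}{(1+\eta_tL)^2}\ge(1-4hL)\epsilon_{t-1}+2h^2s^2.$$

Take $c=\min(\epsilon_0,s^2/(32L^2))$, and suppose inductively that $\epsilon_{t-1}\ge c/t$. If $h\ge1/(8L)$, the first bound gives $\epsilon_t\ge c$. Otherwise, substitute the induction hypothesis in the second bound and minimize over $h$:

$$\epsilon_t\ge\frac ct-\frac{2L^2c^2}{s^2t^2}\ge\frac c{t+1}.\qquad\square$$

## B Proof of Lemma 1

(a) By compactness of the unit sphere of $\mathcal K^\perp$, it suffices to show that $\mathbb E\langle S,\hat H_t\rangle^2=0$ implies $S\in\mathcal K$. A nonzero quadratic form vanishes only on a Lebesgue null set. Hence $A_t^\top SA_t=S$ almost surely. The identity extends to the support by continuity, and then to $\mathcal G$.

(b) Condition on $A_t=A$ and put $D=A^\top SA-S$. Write $x_t=\Sigma^{1/2}z$ with $z$ standard Gaussian, and set $\omega=z/\|z\|$ and $D'=\Sigma^{1/2}D\Sigma^{1/2}$. Let $\sigma_{\min},\sigma_{\max}$ be the extreme eigenvalues of $\Sigma$. Since $\|H_t\|^2\le2\|x_t\|^4$,

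$$\mathbb E\big[\langle S,\hat H_t\rangle^2\mid A\big]\ge\frac{\mathbb E(\omega^\top D'\omega)^2}{2\sigma_{\max}^2}=\frac{2\|D'\|^2+(\operatorname{Tr}D')^2}{2\sigma_{\max}^2\,d(d+2)}.$$

Now use $\|D'\|\ge\sigma_{\min}\|D\|$ and average over $A$.

(c) All frames lie on the compact orbit of $x_1$. Given $x_t=x$, the expectation of $\langle S,H_t\rangle^2$ is continuous in $(x,S)$. If it vanishes, the trigonometric polynomial $\theta\mapsto y^\top Sy$ is constant on a set of positive measure, and therefore on the whole orbit.

The orbit is a product of circles of positive radius. Changing signs on individual circles shows that the off-diagonal blocks of $S$ vanish. Rotating one circle shows that its diagonal block is scalar. Thus $S\in\mathcal K$. Compactness and $\|H_t\|^2\le2\|x_1\|^4$ now give (4).

(d) Haar averaging of $A^\top SA$ is the orthogonal projection onto $\mathcal K$. For $S\in\mathcal K^\perp$, the left side of (5) is therefore $2\|S\|^2$.

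In the toroidal case, use the common orthonormal complex eigenbasis of the rotations. In this basis,

$$\mathbb E\|A_t^\top SA_t-S\|^2=\sum_{l\ne m}\mathbb E|z_l-z_m|^2\,|S_{lm}|^2.$$

The diagonal part of a real symmetric $S$ in this basis is $\sum_i\frac12\langle S,P_i\rangle P_i$. This proves both assertions about (6). Under (S), the numbers $\mathbb Ez_l$ have distinct imaginary parts $\pm g_i/2$, so (6) is positive. $\square$

## C Proof of Theorem 1

Let $\mathcal F$ be the compact manifold of ordered orthogonal decompositions $P'=(P'_1,\dots,P'_k)$ into planes. Its dimension is $2k(k-1)=d(k-1)$. Call $P'$ *false* if it is not a reordering of the true decomposition $P$.

For a pair $(x,y)$, put $\xi=y-x$ and $\zeta=y+x$. The group of $P'$ takes $x$ to $y$ exactly when $\|P'_ix\|=\|P'_iy\|$ for all $i$. Equivalently, $\xi^\top P'_i\zeta=0$ for all $i$.

### C.1 Uniqueness from $d+1$ pairs

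We bound the dimension of the set of ambiguous data, as is customary in phase retrieval [3]. All sets below are semialgebraic, and we use the following facts from [4].

- A semialgebraic set is a finite union of smooth manifolds, and its dimension is the largest of theirs.
- Semialgebraic maps do not increase dimension.
- The target of such a map splits into finitely many semialgebraic sets according to fiber dimension. Over each set with nonempty fibers, the dimensions of base and fiber add.

**Pairs compatible with two decompositions.** Define

$$Z(P')=\{(\xi,\zeta):\ \xi^\top P_i\zeta=\xi^\top P'_i\zeta=0\text{ for all }i\},$$

$$L(\alpha,\beta)=\sum_i\alpha_iP_i-\sum_i\beta_iP'_i,\qquad\alpha,\beta\in\mathbb R^k.$$

For fixed $\zeta$, the linear map $(\alpha,\beta)\mapsto L(\alpha,\beta)\zeta$ acts between spaces of the same dimension $d$. Its kernel therefore has the same dimension as the orthogonal complement of its image, which is the fiber of $Z(P')$ over $\zeta$. Hence

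$$\dim Z(P')=\dim\{(\alpha,\beta,\zeta):L(\alpha,\beta)\zeta=0\}. \tag{9}$$

This is the argument for the symmetry of geometric rank in [13], applied over the reals.

Assign to $(\alpha,\beta)$ the *type* $(r,b,f)$, where:

- $r$ is the rank of $L(\alpha,\beta)$;
- $b$ is the number of distinct entries of $\beta$;
- $k-f$ is the dimension of the span of the quadratic forms $P_1,\dots,P_k$ restricted to $N=\ker L(\alpha,\beta)$.

For each type that occurs, let $m$ be the dimension of the set of $(\alpha,\beta)$ of that type. By (9),

$$\dim Z(P')=d+\max(m-r),$$

with the maximum taken over types. It is at least $1$, because $L=0$ when all entries of $\alpha$ and $\beta$ are equal.

Fix $(r,b,f,m)$. Let $Y$ be the set of false $P'$ for which this type has dimension $m$ and attains the maximum. Finitely many such sets cover all false decompositions. Suppose that $Y$ is nonempty, so that $r+1\le m\le d$, and put $s=k+r-m$. Then $\dim Z(P')=3k-s$ on $Y$. We will show that

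$$\dim Y<(d+1)s. \tag{10}$$

**Two bounds on $f$.** We claim that

$$f\le r/2,\qquad m\le b+f. \tag{11}$$

The identity form on $N$ is the sum of the restricted $P_i$. It is therefore a linear combination of $k-f$ of them, each of rank at most two. Thus $d-r\le2(k-f)$, which is the first inequality.

For the second, take a smooth $m$-dimensional piece of the set of the given type, and a tangent vector $(\alpha',\beta')$ at one of its points. The pattern of equal entries of $\beta$ is locally constant, so $\beta'$ lies in a fixed space of dimension $b$. The rank is also constant, so any $z\in N$ extends to a smooth kernel vector along a curve with this tangent. Differentiating $Lz=0$ and multiplying by $z^\top$ gives $z^\top L(\alpha',\beta')z=0$. If $\beta'=0$, this confines $\alpha'$ to a space of dimension $f$. Hence $m\le b+f$.

**Counting decompositions.** Suppose that $C=\sum_i\beta_iP'_i$ is given. Its eigenspaces have dimensions $2k_1,\dots,2k_b$, and there are finitely many possibilities for $\beta$. The decomposition $P'$ splits each eigenspace into planes, so the possible $P'$ form a set of dimension

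$$\sum_{l=1}^b2k_l(k_l-1)\le d(k-b). \tag{12}$$

If $r=0$, then $f=0$ and the eigenspaces of $C$ are sums of true planes. There are finitely many choices for these eigenspaces, so $\dim Y\le d(k-b)$. Since $P'$ is false, $b<k$. By (11), $s=k-m\ge k-b\ge1$. Thus $\dim Y\le ds<(d+1)s$.

Now let $r\ge1$ and put $\nu=d-r\ge1$. We first count the possible kernels $N$. In coordinates adapted to $P$, write a basis of $N$ as a $d\times\nu$ matrix with $2\times\nu$ blocks $X_i$. The restricted forms are $X_i^\top X_i$, and some $k-f$ of them span the rest.

The spanning blocks contribute at most $2\nu(k-f)$ dimensions. Each other block contributes at most $k-f+1$, because its Gram matrix lies in their span and determines the block up to $O(2)$. Subtracting $\nu^2$ for the choice of basis, the possible $N$ form a set of dimension at most

$$2\nu(k-f)+f(k-f+1)-\nu^2=\nu r-f(2\nu-k+f-1).$$

Given $N$, the symmetric matrix $L$ has $r(r+1)/2$ parameters. Together with the $k$ entries of $\alpha$, it determines $C$. The triples $(P',\alpha,\beta)$ of the given type with $P'\in Y$ form a set of dimension $\dim Y+m$. By (12),

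$$\dim Y+m\le k+\frac{r(r+1)}2+\nu r-f(2\nu-k+f-1)+d(k-b).$$

Substitute $k-m=s-r$ and $k-b\le s-r+f$ to obtain

$$\dim Y\le(d+1)s-\frac{r(r+1)}2-f(k+f-1-2r).$$

By (11), $k+f\ge m\ge r+1$. The last term, including its sign, is therefore at most $fr\le r^2/2$. Hence $\dim Y\le(d+1)s-r/2$, which proves (10).

**Ambiguous data.** The lists of $d+1$ pairs lying in $Z(P')$ for a common $P'\in Y$ form a set of dimension at most

$$\dim Y+(d+1)(3k-s)<3k(d+1).$$

Where all $P_ix$ are nonzero, the map $(x,A)\mapsto(\xi,\zeta)$ is an injective semialgebraic map on a manifold of dimension $3k$. The ambiguous lists therefore come from a null set of inputs and angles. This proves (a).

### C.2 A second solution for $d$ pairs

It suffices to treat $n=d$, since we may append independent pairs to a shorter list. Define

$$F(P')=\big(\langle P'_i,H_t\rangle\big)_{i\le k,\,t\le d}.$$

Each $H_t$ is traceless, so $F$ takes values in the space $E$ of $k\times d$ arrays with zero column sums. Its dimension is $d(k-1)=\dim\mathcal F$.

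The symmetric group $\mathfrak S_k$ acts freely on $\mathcal F$ by reordering planes, and on $E$ by permuting rows. The map $F$ is equivariant. It therefore defines a section of the vector bundle $(\mathcal F\times E)/\mathfrak S_k$ over the closed manifold $\mathcal F/\mathfrak S_k$. The zeros of this section are the consistent maximal toroidal groups.

**The true zero is almost surely transverse.** In coordinates adapted to $P$, tangent vectors at $P$ correspond to antisymmetric matrices $\Omega$ with zero diagonal $2\times2$ blocks. The derivative of $F$ has entries $\xi_t^\top[\Omega,P_j]\zeta_t$. Its determinant is analytic in the inputs and angles, which range over a connected manifold. It suffices to find one data set for which the derivative is injective.

Let $\mathbf e_1,\mathbf e_2$ be the standard basis of $\mathbb R^2$. Index the $d$ pairs by $(i,h)$, with $i\le k$ and $h\in\{1,2\}$. For pair $(i,h)$, choose the blocks

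$$\xi_i=\mathbf e_h,\qquad\xi_j=0\ \ (j\ne i),\qquad\zeta_j=\begin{cases}\mathbf e_h,&j>i,\\\mathbf e_{3-h},&j\le i.\end{cases}$$

These are valid pairs because $\xi_j^\top\zeta_j=0$ for every $j$. For $j\ne i$, entry $j$ of the derivative is $\xi_i^\top\Omega_{ij}\zeta_j$.

Suppose that all entries vanish, and let $i<j$. The pairs $(i,h)$ force the diagonal entries of $\Omega_{ij}$ to vanish. The pairs $(j,h)$ do the same for its off-diagonal entries. Thus $\Omega=0$.

**The bundle has a section without zeros.** Using now the standard basis of $\mathbb R^d$, replace the $H_t$ by the traceless matrices

$$H'_1=\mathbf e_1\mathbf e_1^\top-I/d,\qquad H'_t=\mathbf e_1\mathbf e_t^\top+\mathbf e_t\mathbf e_1^\top\quad(2\le t\le d).$$

A zero would satisfy $P'_i\mathbf e_1=(2/d)\mathbf e_1$. This is impossible for a projector when $d\ge4$.

If the rank of a vector bundle equals the dimension of its closed base manifold, then all sections transverse to the zero section have the same number of zeros modulo two. This is homotopy invariance of the mod 2 intersection number [9, Chapter 2]. Here that number is even. Therefore a transverse true zero cannot be the only zero of $F$, which proves (b). $\square$

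## D Convergence proof for conserved-form iteration

### D.1 Contraction

For now, fix any symmetric $S_0$, and let $S_*$ be its orthogonal projection onto $\mathcal K$. The matrices $S_t=W_t^\top M_tW_t$ satisfy

$$S_t=S_{t-1}-r_t\hat H_t,\qquad r_t=\langle S_{t-1},\hat H_t\rangle.$$

By (3), $E_t=S_t-S_*$ stays in $\mathcal K^\perp$ and $r_t=\langle E_{t-1},\hat H_t\rangle$. Thus $\|E_t\|^2=\|E_{t-1}\|^2-r_t^2$, and (4) gives

$$\mathbb E\|E_t\|^2\le e^{-\rho t}\|S_0\|^2. \tag{13}$$

Let $o_t$ be the norm of the off-diagonal part of $M_t$. Step 2 increases this norm by at most $|r_t|$. The Jacobi rotation reduces its square by $2M_{ij}^2$, which is at least a fraction $2/(d(d-1))$ of that square. Therefore

$$o_t\le e^{-1/d^2}(o_{t-1}+|r_t|). \tag{14}$$

Put $\Delta_t=\|W_t^\top\operatorname{diag}(M_t)W_t-S_*\|$, so that $\Delta_t\le o_t+\|E_t\|$. Iterate (14), and use $|r_t|\le\|E_{t-1}\|$, (13) and Minkowski's inequality. Since $\rho\le d^{-2}\le1/4$,

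$$(\mathbb E\Delta_t^2)^{1/2}\le\|S_0\|e^{-\rho t/2}\Big(2+\sum_{m\ge1}e^{-\rho m/2}\Big)\le\frac3\rho\|S_0\|e^{-\rho t/2}. \tag{15}$$

For the Gaussian initialization, $\mathbb E\|S_0\|\le d$. Setting $Z=\sum_{t\ge0}e^{\rho t/4}\Delta_t$ and using $1-e^{-\rho/4}\ge\rho/5$, we obtain

$$\Delta_t\le Ze^{-\rho t/4},\qquad\mathbb EZ\le15d/\rho^2. \tag{16}$$

### D.2 Eigenspaces of the limit

The matrix $S_*$ is a standard Gaussian element of $\mathcal K$.

**Lemma 2.** *Almost surely, every eigenspace of $S_*$ is irreducible. With probability at least $1-\delta/2$, its distinct eigenvalues are more than $\gamma=\delta^2/(24d^3)$ apart.*

*Proof.* Let $\sigma_1\ge\dots\ge\sigma_d$ be the eigenvalues of $S\in\mathcal K$. Its spectral projectors are polynomials in $S$, so they lie in $\mathcal K$ and its eigenspaces are invariant. The function $\phi_j(S)=\sigma_1+\dots+\sigma_j$ is convex, being the maximum of $\langle S,\Pi\rangle$ over rank-$j$ orthogonal projectors $\Pi$.

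Suppose that an eigenspace contains a proper nonzero invariant subspace. The projector $\Pi$ onto that subspace lies in $\mathcal K$. If $j$ is the first index of the corresponding eigenvalue, then

$$\phi_j(S+h\Pi)=\phi_j(S)+\max(h,0)$$

for small $|h|$. A convex function on $\mathcal K$ is differentiable almost everywhere, so such $S$ form a null set.

For the gap, set $R=2d/\sqrt\delta$. Markov's inequality gives $\mathbb P(\|S_*\|>R)\le\delta/4$. Fix $j<d$ and consider

$$U=\{S\in\mathcal K:\ 0<\sigma_j-\sigma_{j+1}\le\gamma,\ \|S\|\le R\}.$$

Where $\sigma_j>\sigma_{j+1}$, the projector $\Pi_j(S)$ onto the top $j$ eigenvectors is smooth and equals the gradient of $\phi_j$ on $\mathcal K$. For $h\ge0$, the map $\Phi_h(S)=S+h\Pi_j(S)$ is injective there and increases the $j$th gap by exactly $h$. Its derivative is $I+h\nabla^2\phi_j\succeq I$, so it does not decrease volume in $\mathcal K$.

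If $S\in U$ and $h\le h_0=1/(R\sqrt d)$, then

$$\|\Phi_h(S)\|^2\le\|S\|^2+2+R^{-2}.$$

As $R\ge4$, the Gaussian density falls by a factor of at most $3$. Thus $\mathbb P(\Phi_h(U))\ge\mathbb P(U)/3$. The sets $\Phi_{m\gamma}(U)$, for integers $0\le m\le h_0/\gamma$, are disjoint, so $\mathbb P(U)\le3\gamma/h_0$. Summing over $j$ gives at most $6\gamma d^{5/2}/\sqrt\delta\le\delta/4$. $\square$

### D.3 Proof of Theorem 2

Write $S_*=\sum_is_iP_i$ with distinct $s_i$, and let $\gamma_*$ be their smallest gap, with $\gamma_*=\infty$ if there is only one. By Lemma 2, the $P_i$ almost surely form an irreducible decomposition.

Let $w_j^\top$ be row $j$ of $W_t$. Assign neuron $j$ to a cluster $i(j)$ for which $s_{i(j)}$ is nearest to $M_{jj}$. Orthogonality of $W_t$ gives

$$\Delta_t^2=\sum_j\sum_i(M_{jj}-s_i)^2\|P_iw_j\|^2.$$

We have $\sum_i\|P_iw_j\|^2=1$, and $|M_{jj}-s_i|\ge\gamma_*/2$ for $i\ne i(j)$. Hence

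$$|M_{jj}-s_{i(j)}|\le\Delta_t,\qquad V_t=2\sum_j\sum_{i\ne i(j)}\|P_iw_j\|^2\le\frac{8\Delta_t^2}{\gamma_*^2}. \tag{17}$$

Part (a) follows from (16) and (17), since $Z<\infty$ almost surely.

With probability at least $1-\delta$, we have both $\gamma_*\ge\gamma$ and $Z\le30d/(\delta\rho^2)$. For the times in (7), this gives $\Delta_t\le\varepsilon\gamma/5$, so $V_t\le\varepsilon^2$. Diagonal entries in one cluster differ by at most $2\gamma/5$, and entries in different clusters differ by at least $3\gamma/5$. The threshold $\gamma/2$ separates the two cases, which proves (b). $\square$

### D.4 Proof of Corollary 1

Put $S^\circ=B^\top B=\sum_ig_i^2P_i$. By the strong law of large numbers, $\tau_n=\|\bar B_n^\top\bar B_n-S^\circ\|\to0$ almost surely.

Each Kaczmarz step is an orthogonal projection fixing $S^\circ$. Throughout the run, therefore, $\|S_t-S^\circ\|\le\tau_n$ and $|r_t|\le\tau_n$. By (14), the final state satisfies

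$$\|W^\top\operatorname{diag}(M)W-S^\circ\|\le e^{-n/d^2}\|\bar B_n^\top\bar B_n\|+(d^2+1)\tau_n\to0.$$

Apply (17) with $S^\circ$ in place of $S_*$. The error tends to zero, and the clusters eventually coincide with the sorted pairs.

If (4) holds, apply (15) conditionally on the first $n$ pairs. Markov's inequality and the Borel–Cantelli lemma show that the final value of $\Delta$ is eventually at most $\|\bar B_n^\top\bar B_n\|e^{-\rho n/4}$. By Lemma 1(d), the corresponding $S_*$ is a combination of the $P_i$. It converges to $S^\circ$, so its $k$ coefficients eventually stay uniformly separated. Now (17) gives the rate. $\square$

## E Convergence proof for the plane energy rule

Fix the current estimates, with $V\le\lambda/128$, and drop the time index. Note that $\lambda\le4$. Put $E_i=\hat P_i-P_i$, so that $e_i=\langle E_i,H\rangle$, and let $\ell=\mathbb E\sum_ie_i^2$.

We use two elementary facts. For any orthogonal decomposition $(\Pi_i)$ and any matrix $T$,

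$$\sum_i\|[\Pi_i,T]\|^2=2\sum_{i\ne j}\|\Pi_iT\Pi_j\|^2\le2\|T\|^2. \tag{18}$$

For symmetric $T$, the matrix $A^\top TA-T$ is traceless, so the Gaussian variance formula gives

$$\mathbb E\langle T,H\rangle^2=2\,\mathbb E\|A^\top TA-T\|^2\le8\|T\|^2. \tag{19}$$

**The error signals control $V$.** We have $\langle E_i,P_i\rangle=-\|E_i\|^2/2$. The numbers $\langle E_i,P_j\rangle$ for $j\ne i$ are nonnegative and sum to $\|E_i\|^2/2$. The projection of $E_i$ onto $\mathcal K$ therefore has squared norm

$$\tfrac12\sum_j\langle E_i,P_j\rangle^2\le\tfrac14\|E_i\|^4\le\tfrac12\|E_i\|^2.$$

Applying (5) and (19) to the remaining component yields

$$\ell\ge\lambda V. \tag{20}$$

**Expansion of one step.** Let $V(\tau)$ be the error after conjugating the estimates by $e^{\tau\Omega}$, and put $X=\sum_i[\hat P_i,P_i]$. Differentiation and (18) give

$$V'(0)=2\langle\Omega,X\rangle,\qquad V''(\tau)=2\sum_i\big\langle[\Omega,\hat P_i(\tau)],[\Omega,P_i]\big\rangle\le4\|\Omega\|^2.$$

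Consequently,

$$V(\eta)\le V+2\eta\langle\Omega,X\rangle+2\eta^2\|\Omega\|^2. \tag{21}$$

**The linear term.** We use the standard intertwining operator $Y=\sum_j\hat P_jP_j$ from perturbation theory [11]. With $N=\sum_jE_j^2$, we have

$$Y+Y^\top=2I-N,\qquad X=2Y-2I+N,\qquad\hat P_iY=YP_i.$$

It follows that

$$[\hat P_i,X]=-2E_i+F_i,\qquad F_i=2(I-Y)E_i+[\hat P_i,N].$$

Each $F_i$ is symmetric, because $E_i$ and $[\hat P_i,X]$ are. The terms of $I-Y=\sum_j\hat P_jE_j$ are mutually orthogonal, so $\|I-Y\|^2\le V$. Also $\|N\|\le\operatorname{Tr}N=V$. By (18),

$$\Big(\sum_i\|F_i\|^2\Big)^{1/2}\le(2+\sqrt2)V\le4V.$$

Since $\langle\Omega,X\rangle=\sum_ie_i\langle H,[\hat P_i,X]\rangle$, the Cauchy–Schwarz inequality and (19) give

$$\mathbb E\langle\Omega,X\rangle\le-2\ell+\sqrt{128\,\ell V^2}\le-\ell. \tag{22}$$

The last step uses $128V^2\le\lambda V\le\ell$.

**The quadratic term.** From $\|[R,xx^\top]\|^2\le2\|Rx\|^2\|x\|^2$ and $\|y\|=\|x\|$,

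$$\|\Omega\|^2\le4\sum_ie_i^2\big(\|\hat P_ix\|^2+\|\hat P_iy\|^2\big)\|x\|^2.$$

Condition on $A$. Both frames are standard Gaussian, and $e_i$ has the form $\sum_jc_j(\omega_j^2-1)$ with independent standard normals $\omega_j$. Its variance is $2\sum_jc_j^2$ and its fourth cumulant is $48\sum_jc_j^4$. Its fourth moment is therefore at most $15$ times its squared variance.

By Minkowski's inequality, a $\chi^2_m$ variable has $L^4$ norm at most $105^{1/4}m$. Apply Hölder's inequality with exponents $2,4,4$ and average over $A$:

$$\mathbb E\|\Omega\|^2\le8\cdot2d\sqrt{15\cdot105}\;\ell\le640\,d\,\ell. \tag{23}$$

**Iteration.** With $\eta=1/(1280d)$, equations (20)–(23) give

$$\mathbb EV(\eta)\le V-\eta\ell\le(1-\eta\lambda)V.$$

Stop the process $V_t/(1-\eta\lambda)^t$ when it first exceeds $\lambda/128$. The stopped process is a nonnegative supermartingale. By the maximal inequality, it ever exceeds that level with probability at most $128V_0/\lambda\le\delta$. This proves the first assertion of Theorem 3.

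Finally, Lemma 1 gives $\rho\ge\lambda/(4d^2)$. Run Algorithm 1 for the time (7), using this lower bound for $\rho$ and accuracy $\sqrt{\delta\lambda/128}$. With probability at least $1-\delta$, its clusters provide the required initial decomposition. Running (8) on the subsequent, independent pairs gives the stated total. $\square$
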